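# Optimal dimension-free rates for the maximum-norm residual of Lipschitz and Hölder monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for nonlinear complementarity problems are often stopped when $\|\min(x,F(x))\|_\infty$ is small. They are usually analysed in the Euclidean norm, where the best dimension-free rate for Lipschitz monotone $F$ is $1/N$. We show that the maximum norm admits a faster rate. Let $F$ be monotone and Hölder continuous in the Euclidean norm, with constant $H$ and exponent $\nu\in(0,1]$, and let a solution lie within $\ell_p$-distance $R$ of the starting point. For $1\le p\le2\le q\le\infty$, a deterministic prediction-correction method attains an $\ell_q$-residual $O(HR^\nu N^{-(1+\nu/p-1/q)})$ with $N$ evaluations of $F$. The constant depends only on $\nu$. For Lipschitz mappings and the maximum norm, the rate is $N^{-3/2}$ if $p=2$ and $N^{-2}$ if $p=1$. In dimension at least $2N+2$ the order is optimal among deterministic methods, and for $\nu=1$ also among randomized methods. Only evaluations of $F$ are counted; auxiliary convex programs are assumed to be solved exactly.

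**Keywords:** Nonlinear complementarity problems, Monotone operator, Co-coercive operator, Evaluation complexity, Inscribed ellipsoids.

**AMS Classification:** 90C33, 90C60, 65K15.

## 1. Introduction

Given $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

Its solutions are the zeros of $e(x):=\min(x,F(x))$. Bnouhachem, Noor, Khalfaoui and Zhaohan [3] solve (1.1), for co-coercive $F$, by a prediction-correction version of the logarithmic-quadratic proximal (LQP) method [2]. They prove convergence, and they compare methods experimentally by the number of evaluations of $F$ needed to reach

$$\|e(x)\|_\infty\le\varepsilon. \tag{1.2}$$

This test is natural: in a traffic network it says that no single path violates the equilibrium conditions by more than $\varepsilon$. We ask how many evaluations it really requires.

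For the Euclidean residual the answer is known. If $F$ is monotone and $L$-Lipschitz and a solution lies at distance $R$, anchored methods achieve $O(LR/N)$ [6, 7, 24]. This is optimal even for co-coercive mappings [7, 21]. To our knowledge, no better dimension-free bound was known for (1.2) with nonlinear monotone $F$. In the unconstrained case, methods that move in the span of the computed values of $F$ cannot improve it (Remark 5.3).

The closest work concerns problems posed in two different norms. Guzmán [10] asked whether convex minimization becomes easier when the feasible set is smaller than the ball of the norm that measures smoothness. This was answered positively, with rates optimal up to logarithms, in [5, 16, 17]. Loginov et al. [15] used Steiner points to obtain the rate $N^{-2}$, up to logarithms, for Euclidean Lipschitz monotone variational inequalities on an $\ell_1$-ball. They asked whether the logarithms are necessary and whether the exponent two is optimal for randomized methods. These results bound function values or gaps. Small gradients in non-Euclidean norms are studied in [8], with smoothness measured in the corresponding norm. For matrix games, the rate $1/N$ was improved in [12] by using linearity.

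We determine the dimension-free rate for the residual itself. Let $F$ be monotone and $\nu$-Hölder in the Euclidean norm with constant $H$, let a solution lie within $\ell_p$-distance $R$ of the starting point, and put

$$\gamma:=1+\frac\nu p-\frac1q,\qquad 0<\nu\le1,\quad 1\le p\le2\le q\le\infty. \tag{1.3}$$

We prove that $N$ evaluations suffice to obtain $\|e(x)\|_q=O(HR^\nu N^{-\gamma})$, with no logarithmic factor and no dependence on $n$ (Theorem 4.3). If $n\ge2N+2$, no deterministic method attains a better order (Theorem 5.2), and for $\nu=1$ no randomized method does (Theorem 5.5).

For Lipschitz monotone mappings in high dimension, the test (1.2) therefore costs

$$\Theta\big((LR/\varepsilon)^{2/3}\big)\ \text{ evaluations if }p=2,\qquad \Theta\big((LR/\varepsilon)^{1/2}\big)\ \text{ evaluations if }p=1.$$

The maximum-norm rate is faster than $1/N$ for every Hölder exponent, however small. The upper bound holds on every closed convex set, and a self-adaptive version needs none of $H,\nu,R$ (Theorem 4.4). Along the way we answer the two questions of [15] for the gap of monotone problems (Theorem 4.2 and Remark 5.6).

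## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B_p$ for the closed unit $\ell_p$-ball and $\mathbf 1$ for the vector of ones. For a closed convex set $D$, $P_D$ is the projection and $N_D$ is the normal cone.

Throughout, $K\subset\mathbb R^n$ is closed and convex, $x^0\in K$, and $F:K\to\mathbb R^n$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le H\|x-y\|^\nu\qquad(x,y\in K). \tag{2.1}$$

We assume that some $x^*\in K$ satisfies $0\in F(x^*)+N_K(x^*)$. For $K=\mathbb R^n_+$ this is (1.1). A mapping is *co-coercive* with modulus $c>0$ if $\langle F(x)-F(y),x-y\rangle\ge c\|F(x)-F(y)\|^2$. It then satisfies (2.1) with $\nu=1$ and $H=1/c$.

We use two classical facts. A variational inequality with a continuous mapping on a nonempty compact convex set has a solution [9, Corollary 2.2.5]. If $D$ and $B$ are closed and convex and $D$ meets the interior of $B$, then by [22, Corollary 23.8.1]

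$$N_{D\cap B}=N_D+N_B\quad\text{on }D\cap B. \tag{2.2}$$

**2.1. Definition.** For $T\ge1$ let
$$W_T:=\sqrt T\,B_2+T\,B_1,\qquad [u]_T:=\max_{z\in W_T}\langle u,z\rangle=\sqrt T\,\|u\|+T\|u\|_\infty .$$
For a closed convex set $D\subset K$ and $x\in D$ let
$$r_T(x,D):=\min\{[u]_T:u\in F(x)+N_D(x)\},\qquad \operatorname{gap}_D(x):=\sup_{z\in D}\langle F(z),x-z\rangle .$$
Finally, let $\operatorname{res}_q(x):=\min\{\|u\|_q:u\in F(x)+N_K(x)\}$.

**2.2. Lemma.** *Let $K=\mathbb R^n_+$ and $x,z\in K$. Then $\|e(x)\|_q\le\operatorname{res}_q(x)$ and*

$$\langle F(x),x-z\rangle\le\|e(x)\|\,\big(\|F(x)\|+\|x-z\|\big). \tag{2.3}$$

*Proof.* Let $u\in F(x)+N_K(x)$. If $x_i>0$ then $u_i=F_i(x)$, and if $x_i=0$ then $u_i\le F_i(x)$. In both cases $|e_i(x)|\le|u_i|$.

The vectors $F(x)-e(x)$ and $x-e(x)$ are nonnegative and orthogonal. Hence $\langle F(x)-e(x),x-e(x)-z\rangle\le0$, which gives (2.3). □

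The next lemma is the classical splitting into large and small coordinates, also used in [17].

**2.3. Lemma.** *If $1\le p\le2\le q\le\infty$, then $T^{1/p}B_p\subset W_T$ and $T^{1-1/q}\|u\|_q\le[u]_T$.*

*Proof.* Let $\sum_i|z_i|^p\le T$. The entries with $|z_i|\le1$ have sum of squares at most $T$, and the others have sum of absolute values at most $T$. This proves the inclusion. For the inequality, apply the inclusion with the exponent conjugate to $q$ and compare support functions. □

The following lemma shows that the feasible set may be cut down around a point with small gap, at little cost to the residual.

**2.4. Lemma.** *Let $D\subset K$ be closed and convex, let $c\in D$, $\rho>0$, and put $D':=D\cap(c+\rho W_T)$. For every $x\in D'$,*

$$r_T(x,D)\le3\,r_T(x,D')+\frac6\rho\operatorname{gap}_D(c). \tag{2.4}$$

*If $F+N_D$ has a zero in $c+\frac\rho3W_T$, then $r_T(x,D)\le3\,r_T(x,D')$.*

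*Proof.* Take any $w\in D\cap(c+\frac\rho3W_T)$ and $v\in F(w)+N_D(w)$. Let $g$ attain the minimum in $r_T(x,D')$. By (2.2), $g=u+d$, where $u\in F(x)+N_D(x)$ and $d$ is normal to $c+\rho W_T$ at $x$. Thus $\langle d,x-c\rangle=\rho[d]_T$. Monotonicity gives $\langle u-v,x-w\rangle\ge0$, so
$$\tfrac{2\rho}3[d]_T\le\langle d,x-w\rangle\le\langle g-v,x-w\rangle\le\tfrac{4\rho}3\big([g]_T+[v]_T\big).$$
Consequently
$$r_T(x,D)\le[g]_T+[d]_T\le3\,r_T(x,D')+2[v]_T .$$
The choice $v=0$ proves the last assertion.

For (2.4), let $w$ solve the variational inequality on $D\cap(c+\frac\rho3W_T)$. By (2.2) there is $v\in F(w)+N_D(w)$ such that $-v$ is normal to $c+\frac\rho3W_T$ at $w$. Since $c\in D$,
$$\tfrac\rho3[v]_T=\langle v,c-w\rangle\le\langle F(w),c-w\rangle\le\operatorname{gap}_D(c).\qquad\square$$

## 3. The proposed method

The method has two levels. An inner procedure finds a point with small gap. An outer procedure calls it on a rapidly shrinking sequence of sets.

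The inner procedure writes a displacement as a difference of two positive vectors. Let $E:=(I,-I)\in\mathbb R^{n\times2n}$. For an ellipsoid $u+SB_2\subset\mathbb R^{2n}_+$, with $S$ symmetric positive definite, define
$$\Psi(u,S):=\langle\mathbf 1,u\rangle-2n-\log\det S .$$
The $i$-th row of $S$ has norm at most $u_i$. Hadamard's inequality therefore gives

$$\Psi(u,S)\ge\sum_{i=1}^{2n}(u_i-1-\log u_i)\ge0. \tag{3.1}$$

The summand is the logarithmic part of the LQP kernel. For a polyhedron $\Pi\subset\mathbb R^{2n}_+$ with nonempty interior, let $V(\Pi)$ be the minimum of $\Psi$ over the ellipsoids contained in $\Pi$. The minimum is attained: on a sublevel set, (3.1) bounds $u$ and hence $S$, while $\det S$ stays away from zero.

**Procedure $\mathcal A(D,c,\sigma)$.** The input is a nonempty compact convex set $D\subset K$, a point $c$ and a radius $\sigma>0$. Put $\Pi_0:=\mathbb R^{2n}_+$ and repeat the following for $k=1,2,\dots$

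*Centre step.* Let $u^k$ be the centre of an ellipsoid attaining $V(\Pi_{k-1})$, and put
$$x^k:=c+\frac{\sigma}{\sqrt8}Eu^k,\qquad \bar x^k:=P_D(x^k).$$

*Prediction step.* If $\|x^k-\bar x^k\|\ge\sigma$, put $a^k:=x^k-\bar x^k$. Otherwise call $k$ *productive* and compute
$$\tilde x^k\in\arg\min\{\langle F(\bar x^k),y\rangle:y\in D,\ \|y-x^k\|\le\sigma\}.$$
By (2.2) there is $\lambda_k\ge0$, equal to zero if $\|\tilde x^k-x^k\|<\sigma$, such that

$$\lambda_k(x^k-\tilde x^k)-F(\bar x^k)\in N_D(\tilde x^k). \tag{3.2}$$

Put
$$\xi^k:=F(\tilde x^k)-F(\bar x^k),\qquad a^k:=\lambda_k(x^k-\tilde x^k)+\xi^k,$$
$$l_k(z):=\langle F(\tilde x^k),\tilde x^k-z\rangle-2\sigma\|\xi^k\|.$$

*Test.* If there are weights $\alpha_i\ge0$ on the productive indices $i\le k$, with sum one, such that $\sum_i\alpha_il_i\le0$ on $D$, return $\sum_i\alpha_i\tilde x^i$.

*Correction step.* Otherwise put $\Pi_k:=\{u\in\Pi_{k-1}:\langle a^k,E(u-u^k)\rangle\le0\}$.

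**Procedure $\mathcal B(T,\sigma)$.** The input is $T=2^J$, with an integer $J\ge0$, and $\sigma>0$. Put
$$T_j:=2^{-j}T,\qquad \sigma_j:=2^{-j(j+1)/2}\sigma,\qquad D_{-1}:=K,\qquad c^0:=x^0 .$$
For $j=0,\dots,J$ let
$$D_j:=D_{j-1}\cap(c^j+\sigma_jW_{T_j}),$$
and if $j<J$ let $c^{j+1}:=\mathcal A(D_j,c^j,\sigma_j)$. Return a minimizer $\hat x$ of $\langle F(c^J),\cdot\rangle$ on $D_J$.

**3.1. Remark.** Neither procedure uses $H$ or $\nu$. The vector $a^k$ is a projection-contraction direction [11], like $D(x^k,\beta_k)$ in [3]. The test is an accuracy certificate in the sense of [19]. The centre step modifies the method of inscribed ellipsoids [23]; the linear term in $\Psi$ is what removes the dimension from its complexity. Counting deep cuts is also the strategy of [17]. Procedure $\mathcal B$ resembles recursive regularization [1, 14], with constraints in place of penalties.

**3.2. Lemma.** *Suppose the test fails at iteration $k$. Then there is $z\in D$ such that*

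$$a^i\ne0\quad\text{and}\quad\langle a^i,x^i-z\rangle\ge\sigma\|a^i\|\qquad(i=1,\dots,k). \tag{3.3}$$

*Proof.* By the minimax theorem there is $z\in D$ with $l_i(z)>0$ for all productive $i\le k$. If there are no such indices, take any $z\in D$.

If $i$ is not productive, then $\|a^i\|\ge\sigma$, and the projection inequality gives $\langle a^i,x^i-z\rangle\ge\|a^i\|^2\ge\sigma\|a^i\|$.

If $i$ is productive, (3.2) says that $a^i-F(\tilde x^i)\in N_D(\tilde x^i)$. Hence
$$\langle a^i,\tilde x^i-z\rangle\ge\langle F(\tilde x^i),\tilde x^i-z\rangle .$$
Since $\|a^i\|\le\lambda_i\sigma+\|\xi^i\|$, we also have
$$\langle a^i,x^i-\tilde x^i\rangle\ge\lambda_i\sigma^2-\sigma\|\xi^i\|\ge\sigma\|a^i\|-2\sigma\|\xi^i\| .$$
Adding these gives $\langle a^i,x^i-z\rangle\ge\sigma\|a^i\|+l_i(z)>\sigma\|a^i\|$. In particular $a^i\ne0$. □

Each correction thus cuts $\Pi_{k-1}$ by a hyperplane through an interior point. So $\Pi_k$ has nonempty interior and $\mathcal A$ is well defined.

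## 4. Convergence analysis

We first show that every cut raises $V$ by a fixed amount. The argument adapts the volume inequality for inscribed ellipsoids [13, 23].

**4.1. Lemma.** *Every correction step satisfies $V(\Pi_k)\ge V(\Pi_{k-1})+\log\frac98$.*

*Proof.* Let $\mathcal E$ and $\mathcal E'$ attain $V:=V(\Pi_{k-1})$ and $V':=V(\Pi_k)$. The function $\Psi$ is an affine function of the centre minus the logarithm of the volume, and it keeps this form under an invertible affine change of coordinates. Choose coordinates in which
$$\mathcal E=d+SB_2,\qquad \mathcal E'=-d+B_2,$$
with $S$ symmetric positive definite. The point $d$ lies on the boundary of a half-space containing $\mathcal E'$, so $\|d\|\ge\frac12$.

Suppose $MB_2\subset\Pi_{k-1}$ with $M$ symmetric positive definite. The centre of this ellipsoid is the midpoint of the two centres. Minimality of $V$ gives
$$V\le\tfrac12(V+V')+\tfrac12\log\det S-\log\det M,$$
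that is,

$$V'-V\ge\log\frac{\det M^2}{\det S}. \tag{4.1}$$

Let $s$ be the largest eigenvalue of $S$.

If $s\ge2$, take $M=\frac12(I+S)$, which is admissible by convexity. Every eigenvalue of $S$ contributes a factor of at least one to the ratio in (4.1). So the ratio is at least $(1+s)^2/(4s)\ge\frac98$.

If $s<2$, take $M=(S+dd^{\mathsf T})^{1/2}$. To check admissibility, let $\langle b,\cdot\rangle\le\beta$ be any inequality valid on $\Pi_{k-1}$. It holds on both ellipsoids, so
$$\|Sb\|\le\beta-\langle b,d\rangle,\qquad \|b\|\le\beta+\langle b,d\rangle .$$
Thus $\beta\ge0$ and $\|Mb\|^2=\langle Sb,b\rangle+\langle b,d\rangle^2\le\beta^2$. The ratio in (4.1) now equals
$$1+\langle S^{-1}d,d\rangle\ge1+\frac1{4s}\ge\frac98 .\qquad\square$$

**4.2. Theorem.** *Assume (2.1). Let $T\ge1$ be an integer and let $D\subset c+\sigma W_T$. Then $\mathcal A(D,c,\sigma)$ uses at most $116\,T$ evaluations of $F$ and returns $y\in D$ with*
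$$\operatorname{gap}_D(y)\le2H\sigma^{1+\nu}.$$
*In particular, if $D\subset c+RB_p$ with $1\le p\le2$, the choice $\sigma=RT^{-1/p}$ gives $\operatorname{gap}_D(y)\le2HR^{1+\nu}T^{-(1+\nu)/p}$.*

*Proof.* Suppose the test fails at iteration $k$, and take $z$ from Lemma 3.2. Let $t:=\sqrt8\,(z-c)/\sigma$, with positive and negative parts $t^+$ and $t^-$. Put
$$u:=\mathbf 1+(t^+,t^-),\qquad S:=\operatorname{diag}\big(\min(u_i,2)\big).$$
The ellipsoid $u+SB_2$ lies in $\mathbb R^{2n}_+$, and $Eu=t$. It also satisfies every cut, because (3.3) gives
$$\langle a^i,E(u-u^i)\rangle+\|SE^{\mathsf T}a^i\|\le\frac{\sqrt8}\sigma\langle a^i,z-x^i\rangle+\sqrt8\,\|a^i\|\le0 .$$
Therefore
$$V(\Pi_k)\le\Psi(u,S)=\sum_{i=1}^n\varphi(|t_i|),\qquad \varphi(\tau):=\tau-\log\big(1+\min(\tau,1)\big).$$

We have $0\le\varphi'(\tau)\le\min(\tau,1)$ for $\tau\ne1$. Hence $\varphi(|\tau'+\tau''|)\le\frac12|\tau'|^2+|\tau''|$ for all real $\tau',\tau''$. Since $t\in\sqrt8\,W_T$, we can write $t=t'+t''$ with $\|t'\|^2\le8T$ and $\|t''\|_1\le\sqrt8\,T$. Together with (3.1) and Lemma 4.1, this yields
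$$k\log\tfrac98\le V(\Pi_k)\le(4+\sqrt8)\,T<58\,T\log\tfrac98 .$$
So the procedure stops within $58\,T$ iterations, each of which uses at most two evaluations.

For productive $i$ we have $\|\tilde x^i-\bar x^i\|\le\|\tilde x^i-x^i\|\le\sigma$, so $\|\xi^i\|\le H\sigma^\nu$. For every $z\in D$, monotonicity and the test give
$$\langle F(z),y-z\rangle\le\sum_i\alpha_i\langle F(\tilde x^i),\tilde x^i-z\rangle\le2\sigma\sum_i\alpha_i\|\xi^i\|\le2H\sigma^{1+\nu}.$$
The last assertion follows from Lemma 2.3. □

For $p=\nu=1$ this is the rate $N^{-2}$ on the $\ell_1$-ball without logarithmic factors. We now pass from gaps to residuals. Put
$$C_\nu:=48\sum_{j=0}^\infty12^j\,2^{-\nu j(j+1)/2}<\infty .$$

**4.3. Theorem.** *Assume (2.1). Procedure $\mathcal B(T,\sigma)$ uses at most $232\,T-231$ evaluations of $F$, and its output satisfies*

$$r_T(\hat x,D_0)\le C_\nu H\sigma^\nu. \tag{4.2}$$

*Suppose also that $\|x^*-x^0\|_p\le R$, where $1\le p\le2$, and that $\sigma=3RT^{-1/p}$. Then*

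$$r_T(\hat x,K)\le3\,r_T(\hat x,D_0), \tag{4.3}$$

*and for every $q\in[2,\infty]$, with $\gamma$ as in (1.3),*

$$\operatorname{res}_q(\hat x)\le9\,C_\nu HR^\nu\,T^{-\gamma}. \tag{4.4}$$

*If $K=\mathbb R^n_+$, the same bound holds for $\|e(\hat x)\|_q$.*

*Proof.* Each $D_j$ is compact and convex and contains $c^j$. By Theorem 4.2, the number of evaluations is at most $116\sum_{j<J}T_j+1=232\,T-231$.

The point $\hat x$ belongs to every $D_j$. Put $\delta_j:=r_{T_j}(\hat x,D_j)$. By the choice of $\hat x$,
$$F(\hat x)-F(c^J)\in F(\hat x)+N_{D_J}(\hat x).$$
Since $T_J=1$, we have $\|\hat x-c^J\|\le2\sigma_J$ and $[\,\cdot\,]_1\le2\|\cdot\|$. Thus $\delta_J\le4H\sigma_J^\nu$.

For $j<J$ we use $[\,\cdot\,]_{T_j}\le2[\,\cdot\,]_{T_{j+1}}$, then (2.4) with $D=D_j$ and $D'=D_{j+1}$, and then Theorem 4.2:
$$\delta_j\le2\Big(3\delta_{j+1}+\frac{12H\sigma_j^{1+\nu}}{\sigma_{j+1}}\Big)=6\,\delta_{j+1}+48\cdot2^jH\sigma_j^\nu .$$
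It follows that $\delta_0\le48H\sum_{j=0}^J12^j\sigma_j^\nu$, which proves (4.2).

Under the additional assumptions, Lemma 2.3 gives $x^*\in x^0+\frac\sigma3W_T$. So (4.3) is the last assertion of Lemma 2.4. By Lemma 2.3, (4.2) and (4.3),
$$\operatorname{res}_q(\hat x)\le T^{1/q-1}r_T(\hat x,K)\le3\,C_\nu H(3R)^\nu T^{-\gamma},$$
which gives (4.4). Lemma 2.2 gives the final statement. □

Given a budget of $N\ge1$ evaluations, take the largest power of two $T$ with $232\,T-231\le N$. Then $T>N/464$, and (4.4) is the bound $O(HR^\nu N^{-\gamma})$ stated in the introduction.

Inequality (4.3) can be checked with one further evaluation, and its failure proves that $R$ was too small. This leads to the following self-adaptive algorithm.

**Step 0.** Choose $\varepsilon>0$, $1\le p\le2\le q\le\infty$, $x^0\in K$ and $R_0>0$. Set $\hat R:=R_0$ and $T:=1$.

**Step 1.** Compute $\hat x:=\mathcal B(T,3\hat RT^{-1/p})$ and evaluate $F(\hat x)$.

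**Step 2.** If $\operatorname{res}_q(\hat x)\le\varepsilon$, stop. For the NCP one may test $\|e(\hat x)\|_q\le\varepsilon$ instead.

**Step 3.** If (4.3) holds, set $T:=2T$. Otherwise set $\hat R:=2\hat R$ and $T:=1$. Go to Step 1.

**4.4. Theorem.** *Assume (2.1), let $x^*$ be a solution, and put $R:=\max\{R_0,\|x^*-x^0\|_p\}$. The algorithm stops after*
$$O\Big(\big(HR^\nu/\varepsilon\big)^{1/\gamma}+1+\log(R/R_0)\Big)$$
*evaluations of $F$. The implied constant depends only on $\nu$.*

*Proof.* By Theorem 4.3, $\hat R$ is doubled only when $\hat R<R$. So it takes at most $2+\log_2(R/R_0)$ values, all at most $2R$.

Fix one such value. Inequality (4.2) always holds, and together with (4.3) it implies (4.4) with $\hat R$ in place of $R$. Hence $T$ is doubled only when $T<(9C_\nu H\hat R^\nu/\varepsilon)^{1/\gamma}$. Step 1 costs at most $232\,T$ evaluations, so this value of $\hat R$ costs at most
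$$464\Big(1+2\big(9C_\nu H\hat R^\nu/\varepsilon\big)^{1/\gamma}\Big).$$
Now sum over the values of $\hat R$. Since $\frac12<\gamma\le2$, the second terms form a geometric progression with ratio at least $2^{\nu/2}$. □

## 5. Worst-case examples

In this section a *method* is any measurable rule that makes at most $N$ adaptive evaluations of $F$ and returns a point $\hat x\ge0$. It may know $H,\nu,R,p,q$ and $x^0$. Our examples have dimension $2N+2$. Larger dimensions follow by appending zero components to $F$.

### Example I: deterministic methods

We use a bounded nonlinear modification of the linear chain of Park and Ryu [21]. Boundedness makes it suitable for every Hölder exponent.

Let $Q:=\{h\in\mathbb R^m_+:\langle\mathbf 1,h\rangle\le1\}$. Let $M_{ij}:=1$ for $j\le i$ and $M_{ij}:=-1$ for $j>i$, so that $\langle Mh,h\rangle=\|h\|^2$. For $y\in\mathbb R^m$ let $h(y)$ be the unique $h\in Q$ with

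$$\langle Mh+y-\mathbf 1,\,h'-h\rangle\ge0\qquad(h'\in Q), \tag{5.1}$$

and put $G(y):=-h(y)$.

**5.1. Lemma.** *The mapping $G$ is co-coercive with modulus one, $\|G\|\le1$, and $G(y)=0$ for $y\ge\mathbf 1$. If $k\le m$ and $y_i=0$ for all $i\ge k$, then $G_i(y)=0$ for all $i>k$ and $\langle\mathbf 1,G(y)\rangle=-1$.*

*Proof.* Adding (5.1) for two points gives co-coercivity. The bound holds because $Q\subset B_2$. If $y\ge\mathbf 1$, then $h=0$ solves (5.1).

Now let $y_i=0$ for $i\ge k$. Let $h$ solve (5.1) with $Q$ replaced by $Q_k:=\{h\in Q:h_i=0\text{ for }i>k\}$, and put $f:=Mh+y-\mathbf 1$. Then $f_i=\langle\mathbf 1,h\rangle-1$ for every $i\ge k$. For $h'\in Q$, moving all mass beyond position $k$ to position $k$ gives a point of $Q_k$ and leaves $\langle f,h'\rangle$ unchanged. Hence $h=h(y)$. If $\langle\mathbf 1,h\rangle<1$, then $f_k<0$, and a small increase of $h_k$ contradicts (5.1). □

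**5.2. Theorem.** *Let $N\ge1$, $n\ge2N+2$, $H,R>0$, and let $\nu,p,q,\gamma$ be as in (1.3). There is $x^0>0$ with the following property. For every deterministic method there is a co-coercive $F$ satisfying (2.1), such that (1.1) has a solution with $\|x^*-x^0\|_p\le R$ and*
$$\|e(\hat x)\|_q\ge\tfrac1{48}HR^\nu(2N+2)^{-\gamma}.$$

*Proof.* Let $m:=N+1$, $n=2m$ and $\rho:=2\sqrt m$. Put $\Gamma(w):=P_{B_2}(w-P_{\rho B_2}w)$. This mapping is nonexpansive and is the gradient of a convex radial function, so it is co-coercive.

For a matrix $Z$ with orthonormal columns $z_1,\dots,z_m\in\mathbb R^n$, define
$$\Phi(w):=ZG(Z^{\mathsf T}w)+\Gamma(w),\qquad F(x):=\kappa\,\Phi\big((x-x^0)/s\big),$$
where
$$s:=\frac{R}{2n^{1/p}},\qquad\kappa:=\frac{Hs^\nu}4,\qquad x^0:=(s\rho+4\kappa)\mathbf 1 .$$
The mapping $\Phi$ is co-coercive, $2$-Lipschitz and bounded by $2$. Hence $F$ satisfies (2.1). Also, $\Phi$ vanishes at $w^*:=2Z\mathbf 1$, which has norm $\rho$. So $x^*:=x^0+sw^*$ solves (1.1), and $\|x^*-x^0\|_p\le n^{1/p-1/2}s\rho\le R$.

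We choose $Z$ by the resisting-oracle technique [20]. We may assume that the method makes exactly $N$ queries, and we regard its output as query number $m$. When it presents the $k$-th point $x^0+sw_k$, choose a unit vector $z_k$ orthogonal to $z_1,\dots,z_{k-1},w_1,\dots,w_k$. This is possible because $2k-1<n$. The final matrix satisfies $(Z^{\mathsf T}w_k)_i=0$ for $i\ge k$. By Lemma 5.1, $\Phi(w_k)$ depends only on $w_k$ and $z_1,\dots,z_k$, so the answers are consistent with one mapping $F$.

Put $w:=w_m$, $y:=Z^{\mathsf T}w$ and $t:=\max(0,\|w\|-\rho)$. Lemma 5.1 gives
$$\langle G(y),y-2\cdot\mathbf 1\rangle=\langle G(y)-G(\mathbf 1),y-\mathbf 1\rangle+1\ge1 .$$
Moreover $\langle\Gamma(w),w-w^*\rangle\ge t\min(1,t)$. Therefore
$$\langle F(\hat x),\hat x-x^*\rangle\ge\kappa s\max(1,t),\qquad\|\hat x-x^*\|\le s(2\rho+t).$$

If $st\ge2\kappa$, then $\|F(\hat x)\|\le st$, and we apply (2.3). If $st<2\kappa$, then every $\hat x_i$ exceeds $2\kappa$, so $e(\hat x)=F(\hat x)$, and we apply the Cauchy–Schwarz inequality. In both cases
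$$\|e(\hat x)\|\ge\frac{\kappa\max(1,t)}{2\rho+2t}\ge\frac\kappa{6\sqrt m}.$$
The theorem follows from $\|e(\hat x)\|_q\ge n^{1/q-1/2}\|e(\hat x)\|$. □

**5.3. Remark.** The same chain shows why standard methods miss the optimal rate. Take $K=\mathbb R^m$ with $m=N+1$. Let $b$ be the first coordinate vector, and let $Z$ be orthogonal with $Z\mathbf 1=\sqrt m\,b$. With $s=R/\sqrt m$, put
$$F(x)=\tfrac12Hs^\nu ZG\big(Z^{\mathsf T}(x-x^0)/s\big).$$
This mapping satisfies (2.1) and vanishes at $x^0+Rb$. Suppose each query and the output lie in $x^0$ plus the span of the earlier values of $F$, as they do for the extragradient and anchored methods. Induction with Lemma 5.1 gives
$$|F_1(\hat x)|=\tfrac12HR^\nu(N+1)^{-(1+\nu)/2}.$$
For $\nu=1$ such methods therefore cannot beat $1/N$ in the maximum norm, for any $p$.

### Example II: randomized methods

Let $n\ge4$ be even and let $b$ be the first coordinate vector. For an orthogonal matrix $U$, put
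$$\Phi_U(w):=(I-U)w-b .$$
This mapping is co-coercive and $2$-Lipschitz. We use the fact that fewer than $n$ products cannot reveal $\det U$. Invariance arguments of a similar kind appear in [4].

**5.4. Lemma.** *Let $U$ be Haar distributed on $SO(n)$.*

*(a) With probability at least $0.9$, $\Phi_U$ has a zero of norm at most $5\sqrt n$.*

*(b) If a randomized rule computes $\hat w$ from at most $n-2$ adaptive products with $U$ or $U^{\mathsf T}$, then $\|\Phi_U(\hat w)\|\ge1/(10\sqrt n)$ with probability at least $0.9$.*

*Proof.* The matrix $U':=(I-2bb^{\mathsf T})U$ is uniformly distributed on the orthogonal matrices of determinant $-1$. Since $n$ is even, $U'$ has the eigenvalue $1$. Choose $v$ uniformly among its fixed unit vectors. By invariance under conjugation, $v$ is uniform on the sphere. The density of $v_1$ is at most $\sqrt{n/(2\pi)}$, so $|v_1|\ge1/(10\sqrt n)$ with probability at least $0.9$.

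Since $Uv=v-2v_1b$, the point $v/(2v_1)$ is a zero of $\Phi_U$. This proves (a).

For every $w$ we have $\langle v,\Phi_{U'}(w)\rangle=-v_1$. So (b) holds with $U'$ in place of $U$. Append the product with $\hat w$ to the record of queries and answers. It remains to show that this record has the same law for both determinants.

Fix the random seed and run the rule on a Haar matrix from $O(n)$. An answer $Ux=y$ or $U^{\mathsf T}y=x$ prescribes the matrix on at most one further direction. By invariance of Haar measure and induction on the number of products, the matrix is conditionally uniform among the orthogonal matrices with a prescribed restriction to a subspace $X$. Here $\dim X\le n-1$. Right multiplication by a reflection fixing $X$ preserves this conditional law and reverses the determinant. Hence the determinant is independent of the record. □

**5.5. Theorem.** *Let $N\ge1$, $n\ge2N+2$, $L,R>0$ and $1\le p\le2\le q\le\infty$. There is $x^0>0$ with the following property. For every randomized method there is an affine, co-coercive, $L$-Lipschitz $F$ such that (1.1) has a solution with $\|x^*-x^0\|_p\le R$ and, with probability at least $2/3$,*
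$$\|e(\hat x)\|_q\ge\varepsilon_N:=\tfrac1{100}LR\,(2N+2)^{-(1+1/p-1/q)}.$$

*Proof.* Let $n=2N+2$, $s:=R/(5n^{1/p})$ and $x^0:=\beta\mathbf 1$, with $\beta>R$ to be chosen. For $U$ Haar distributed on $SO(n)$, put
$$F(x):=\tfrac12Ls\,\Phi_U\big((x-x^0)/s\big).$$

The analytic function $\det(I-U)$ on the connected group $SO(n)$ is nonzero at $U=-I$. So $I-U$ is almost surely invertible. Since $\langle(I-U)w,w\rangle=\frac12\|(I-U)w\|^2$, there is $\mu>0$, depending only on $n$ and $L$, such that $F$ is $\mu$-strongly monotone with probability at least $0.9$.

Combining this with Lemma 5.4 and comparing norms, the following hold together with probability at least $0.7$:

- $F$ is $\mu$-strongly monotone;
- $F$ has a zero $x^*>0$ with $\|x^*-x^0\|_p\le R$;
- $\|F(\hat x)\|_q\ge\varepsilon_N$.

Suppose that on this event $\|e(\hat x)\|_q<\varepsilon_N$. Then (2.3) gives $\|\hat x-x^*\|\le(1+L)\sqrt n\,\varepsilon_N/\mu$. Choose
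$$\beta>R+\varepsilon_N+(1+L)\sqrt n\,\varepsilon_N/\mu .$$
Every $\hat x_i$ then exceeds $\varepsilon_N>|e_i(\hat x)|$. So $e(\hat x)=F(\hat x)$, a contradiction. Averaging over $U$ yields the required mapping. □

**5.6. Remark.** Lemma 5.4 also shows that the gap exponent two on the $\ell_1$-ball is optimal for randomized methods. Let $n=2N+2$. On the ball $D=10nB_1\subset\mathbb R^{2n}$ consider
$$F(w,w'):=\big((I-U)^{\mathsf T}w',\,-\Phi_U(w)\big).$$
Its linear part is skew-symmetric with norm at most $2$, and $N$ evaluations require $2N=n-2$ products. With probability at least $0.8$, $F$ has a zero $x^*\in5nB_1$ and the output satisfies $\|F(\hat x)\|_\infty\ge1/(10n)$. By skew-symmetry,
$$\operatorname{gap}_D(\hat x)=\max_{z\in D}\langle F(\hat x),x^*-z\rangle\ge5n\|F(\hat x)\|_\infty\ge\tfrac12 .$$
With $L=2$ and $R=10n$, this equals $LR^2/(400n^2)$. Other values of $L$ and $R$ follow by scaling.

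## 6. Concluding remarks and outlook

For monotone mappings that are Hölder continuous in the Euclidean norm, and for $1\le p\le2\le q\le\infty$, the optimal deterministic dimension-free rate of the $\ell_q$-residual is $N^{-(1+\nu/p-1/q)}$. The norm in the stopping test thus changes the order of the complexity.

The upper bound applies beyond complementarity problems. For example, let $\mathcal T:\mathbb R^n\to\mathbb R^n$ be nonexpansive in the Euclidean norm, with a fixed point within Euclidean distance $R$ of $x^0$. Theorem 4.3 with $F=I-\mathcal T$ gives $\|\hat x-\mathcal T\hat x\|_\infty=O(RN^{-3/2})$.

Our results concern the number of evaluations. The constants are large, each centre step is a determinant optimization problem in dimension $2n$, and we make no claim about running time or practical performance. It would be useful to reach the same rate with steps whose cost is close to that of an LQP step. We also leave open whether randomization can help when $\nu<1$.
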